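# Halfspace depth of atomic measures: a sharp Sard theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, the halfspace depth of a purely atomic probability measure takes its values in a Lebesgue null set. We ask whether this remains true in $\mathbb R^d$, $d\ge2$. Let $w_1\ge w_2\ge\cdots>0$ be the masses of the atoms, and let $T_n=\sum_{i>n}w_i$. If $\liminf n^{d-1}T_n=0$, then, wherever the atoms lie, the set of depth values is null, almost every central region is a polytope, and almost every central region is eventually recovered exactly from a random sample. If this condition fails and $nw_n=O(T_n)$, the atoms can be placed so that the depth attains a whole interval of values and all three conclusions fail. For $w_n\asymp n^{-p}$, the largest possible Hausdorff dimension of the set of depth values is $\min\{1,d/p\}$. In the plane we also construct, for each $\alpha_0\in(0,1/3)$, a purely atomic and an absolutely continuous probability measure with the same central regions at all levels $\alpha\ge\alpha_0$.

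**Keywords:** atomic measure; central region; halfspace depth; Hausdorff dimension; Tukey depth.
**MSC2020 subject classifications:** 62H05; 62G35; 28A78.

## 1 Introduction: depth values of atomic measures

The halfspace depth [3, 17] orders the points of $\mathbb R^d$ from the periphery of a distribution to its centre, and its upper level sets serve as multivariate quantiles. Write $\mathcal H$ for the set of closed halfspaces. The *halfspace depth* of $x\in\mathbb R^d$ with respect to a finite Borel measure $\mu$ is
$$D(x;\mu)=\inf\{\mu(H)\colon x\in H\in\mathcal H\}.$$
It suffices to consider halfspaces with $x$ on the boundary. We study the convex *central regions* and the *set of depth values*,
$$D_\alpha(\mu)=\{x\colon D(x;\mu)\ge\alpha\},\qquad V(\mu)=\{D(x;\mu)\colon x\in\mathbb R^d\}.$$

Measures with finitely many atoms and no other mass are well understood. Their central regions are polytopes, from which the measure can be recovered [7, 16]. Laketa, Pokorný and Nagy [9] proved that these are exactly the measures for which $V(\mu)$ is finite. They also observed that, with infinitely many atoms, $V(\mu)$ can be uncountable already on the line [9, Example 3.6].

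That example is nevertheless small in measure, because the range of a pure jump distribution function is Lebesgue null. Almost every level thus falls into a jump, where the quantile is locally constant and is eventually equal to the sample quantile. This suggests the following question, which we have not found in the literature.

*Is the set of depth values of a purely atomic measure in $\mathbb R^d$ always null? Does such a measure behave, at almost every level, like one with finitely many atoms?*

For $d\ge2$ the answer is governed by the decay of the ordered masses $w_n$, and the critical rate is $n^{-d}$. Both answers are positive if $\liminf n^{d-1}\sum_{i>n}w_i=0$. Under a mild regularity assumption on the masses, this condition is also necessary for either answer to be positive for all positions of the atoms (Theorem 3.1). A depth value is a minimal mass under rotation of a halfspace about a point, and hence a kind of critical value. The result is therefore an analogue of Sard's theorem [14], with the decay of the masses in the role of smoothness.

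In the plane, the depth of an atomic measure can even agree with that of an absolutely continuous one at all levels above a prescribed small positive level (Theorem 3.8). Different measures with equal depth were found by Nagy [12], and a mutually singular pair is given in [11, Section 2.2] and [8, Example 2]. None of those measures is purely atomic.

Our construction of an interval of values uses two known ideas. One is to put Cauchy-type tails on the coordinate axes, as in [11]. The other is to write an interval as a sum of null Cantor sets, as in Grinberg's example concerning Sard's theorem [5]. The link between the gap lengths of a null set and its dimension goes back to Besicovitch and Taylor [1].

Section 2 contains a covering estimate, its consequences for central regions, and a packing lemma. Section 3 proves the main theorem and then treats Hausdorff dimension and the planar example.

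### Notations

A *mass sequence* is a sequence $w=(w_n)$ with $w_1\ge w_2\ge\cdots>0$ and $\sum w_n=1$. Its tails are $T_n=\sum_{i>n}w_i$. We call $w$ *regular* if $\sup_n nw_n/T_n<\infty$. Since $T_n\ge nw_{2n}$, this holds whenever $\inf_n w_{2n}/w_n>0$, and in particular if $w_n\asymp n^{-p}$ with $p>1$. Here $\asymp$ means that the ratio lies between two positive constants. We write $\mathcal A_w(\mathbb R^d)$ for the set of measures $\sum w_n\delta_{a_n}$ with pairwise distinct $a_n\in\mathbb R^d$.

Let $\mu_N$ be the empirical measure of the first $N$ terms of an i.i.d. sequence from $\mu$. A level $\alpha>0$ is *exact* for $\mu$ if, almost surely, $D_\alpha(\mu_N)=D_\alpha(\mu)$ for all large $N$.

A polytope is the convex hull of a finite, possibly empty, set. We write $\operatorname{cl}$ for closure, $e_1,\dots,e_d$ for the standard basis, and $\mathbf 1=e_1+\dots+e_d$. The $s$-dimensional Hausdorff measure $\Lambda^s$ is defined through sums of $s$-th powers of diameters, so $\Lambda^1$ is Lebesgue measure on $\mathbb R$. "Null" and "almost every" refer to Lebesgue measure.

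## 2 Preliminaries: counting halfspaces and packing masses

The first $n$ atoms divide $\mathcal H$ into $O(n^d)$ classes. The point of our first lemma is that each later atom affects the variation of the mass in only $O(n^{d-1})$ of them.

**Lemma 2.1.** *Let $d\ge1$, $\mu\in\mathcal A_w(\mathbb R^d)$ and $s\in(0,1]$. Then*
$$\Lambda^s(\operatorname{cl}V(\mu))\le2\liminf_{n\to\infty}n^{d-s}T_n^s. \tag{2.1}$$

*Proof.* We use Schläfli's bound [2]: linear functionals induce at most $2\sum_{j<k}\binom{n-1}{j}\le2n^{k-1}$ strict sign patterns on $n$ non-zero vectors in $\mathbb R^k$.

Fix $n$ and let $A=\{a_1,\dots,a_n\}$. For $S\subseteq A$ put $\mathcal H_S=\{H\in\mathcal H\colon H\cap A=S\}$. A slight enlargement of $H\in\mathcal H_S$ gives an affine function that is positive on $S$ and negative on $A\setminus S$. Applying the bound to the vectors $(a_i,1)\in\mathbb R^{d+1}$, we see that at most $2n^d$ classes $\mathcal H_S$ are non-empty.

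Call $m>n$ *undecided* for $S$ if $a_m$ belongs to some, but not all, members of $\mathcal H_S$. The masses $\mu(H)$, $H\in\mathcal H_S$, lie in a closed interval $I_S$ whose length is the sum of $w_m$ over the undecided $m$.

If $m$ is undecided for $S$, there are affine functions $f,f'$, both positive on $S$ and negative on $A\setminus S$, with $f(a_m)>0>f'(a_m)$. A convex combination of them vanishes at $a_m$. Thus $S$ is given by a strict sign pattern on the vectors $a_i-a_m\in\mathbb R^d$. Each $m$ is therefore undecided for at most $2n^{d-1}$ sets $S$, and
$$\sum_S|I_S|\le2n^{d-1}T_n.$$

The closed set $\bigcup_SI_S$ contains all halfspace masses, and hence contains $\operatorname{cl}V(\mu)$. Each interval has length at most $T_n\to0$, and Hölder's inequality gives
$$\sum_S|I_S|^s\le(2n^d)^{1-s}(2n^{d-1}T_n)^s=2n^{d-s}T_n^s.\qquad\square$$

We next relate $V(\mu)$ to the central regions. We need one fact about flag halfspaces, which are certain Borel sets lying between an open halfspace and its closure. For every finite measure, $D(x;\mu)$ is the *minimum* of $\mu(F)$ over the flag halfspaces $F$ at $x$; see [13] and [9, Theorem 2.2].

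**Lemma 2.2.** *Let $\mu\in\mathcal A_w(\mathbb R^d)$ and $\alpha>0$.*

*(i) If $\alpha\notin\operatorname{cl}V(\mu)$, then $D_\alpha(\mu)$ is a polytope and $\alpha$ is exact.*

*(ii) If $\alpha\in V(\mu)$ and $\alpha<1$, then $\alpha$ is not exact.*

*Proof.* (i) Let $\delta>0$ be the distance from $\alpha$ to $V(\mu)$. If $\sup_{H\in\mathcal H}|\mu(H)-\nu(H)|<\delta$, the two depths differ everywhere by less than $\delta$, so $D_\alpha(\nu)=D_\alpha(\mu)$. This applies to $\nu=\sum_{i\le n}w_i\delta_{a_i}$ with $T_n<\delta$, whose central regions at positive levels are polytopes [7, Lemma 1]. Almost surely it also applies to $\nu=\mu_N$ for all large $N$, since $\mu_N\to\mu$ in total variation by the strong law and Scheffé's lemma.

(ii) Choose $x$ with $D(x;\mu)=\alpha$, and a flag halfspace $F$ at $x$ with $\mu(F)=\alpha$. The centred non-degenerate random walk $N(\mu_N(F)-\alpha)$ is almost surely negative infinitely often. At those times $x\in D_\alpha(\mu)\setminus D_\alpha(\mu_N)$. $\square$

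The last lemma lets us work with prescribed masses. It is a version, with many targets, of Kakeya's greedy argument for subsums of a series [6].

**Lemma 2.3.** *Let $w$ be a mass sequence. Let $g_1,g_2,\dots>0$ satisfy $\sum_kg_k<1$ and*
$$\sum_k\min\{g_k,w_n\}<T_n\quad\text{for all }n. \tag{2.2}$$
*Then there are disjoint sets $N_k\subset\mathbb N$ with $\sum_{n\in N_k}w_n=g_k$ for all $k$.*

*Proof.* Regard $g_k$ as the capacity of a bin. For $n=1,2,\dots$, put $w_n$ into the first bin whose free capacity is at least $w_n$, and discard it if there is no such bin.

Some mass is discarded, because $\sum g_k<1$. Suppose that $w_n$ is the last one. At that moment the free capacity of bin $k$ is at most $\min\{g_k,w_n\}$. All later masses are accepted, and their sum is $T_n$, contrary to (2.2). So infinitely many masses are discarded. As $w_n\to0$, the free capacity of every bin tends to zero. $\square$

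## 3 The threshold for atomic measures

**Theorem 3.1.** *Let $d\ge2$ and let $w$ be a regular mass sequence. The following are equivalent.*

*(i) $\liminf_{n\to\infty}n^{d-1}T_n=0$.*

*(ii) For every $\mu\in\mathcal A_w(\mathbb R^d)$, the set $\operatorname{cl}V(\mu)$ is null.*

*(iii) For every $\mu\in\mathcal A_w(\mathbb R^d)$, the set $V(\mu)$ has empty interior.*

*(iv) For every $\mu\in\mathcal A_w(\mathbb R^d)$, the region $D_\alpha(\mu)$ is a polytope for almost every $\alpha>0$.*

*(v) For every $\mu\in\mathcal A_w(\mathbb R^d)$, almost every $\alpha>0$ is exact.*

*Condition (i) implies (ii)–(v) for every mass sequence, regular or not, and every $d\ge1$.*

The converse implications rest on one construction. Lemma 3.2 finds its depth values, and Lemma 3.3 describes its central regions.

**Lemma 3.2.** *Let $p\ge d\ge2$, and let $w$ be a mass sequence such that, for some $c>0$,*
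$$T_n\ge c\,w_n^{1-1/p}\quad\text{for all }n. \tag{3.1}$$
*Then there is $\mu\in\mathcal A_w(\mathbb R^d)$ with $\Lambda^{d/p}(V(\mu))>0$. If $p=d$, this measure satisfies, for some $\tau\in(0,1)$,*
$$D(\alpha^{-1}\mathbf 1;\mu)=\alpha\quad\text{for all }\alpha\in(0,\tau). \tag{3.2}$$

*Proof.* Put $\lambda=2^{-p/d}\le1/2$. Choose $t\in(0,1]$ with $4d\,t^{1/p}<c$, and set $\tau=t\lambda^d$. Then $d\tau\le1/2$.

*Step 1: Cantor sets.* For a digit sequence $b\in\{0,1\}^{\mathbb N}$ define
$$\beta(b)=t\sum_{j\ge1}b_j\lambda^j,\qquad u_i(b)=t\sum_{j\equiv i\ (\mathrm{mod}\ d)}b_j\lambda^j,\quad i=1,\dots,d.$$
The vector $u(b)=(u_1(b),\dots,u_d(b))$ satisfies $\langle u(b),\mathbf 1\rangle=\beta(b)$. Let $K$ be the range of $\beta$, and $C_i$ the range of $u_i$.

Each $C_i$ is a null Cantor set with contraction ratio $2^{-p}\le1/4$, with $\min C_i=0$ and $\max C_i\ge\tau$. Its bounded complementary intervals come in generations $k\ge0$, and generation $k$ consists of $2^k$ intervals of length at most $t2^{-pk}$.

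Call the components of $(0,\tau)\setminus C_i$, $i=1,\dots,d$, the *gaps*. Their lengths $g$ have sum $d\tau<1$. For every $\varepsilon>0$,
$$\sum_{\text{gaps}}\min\{g,\varepsilon\}\le d\sum_{k\ge0}2^k\min\{t2^{-pk},\varepsilon\}\le4d\,t^{1/p}\varepsilon^{1-1/p}.$$
To see the last inequality, split the sum at $2^k=(t/\varepsilon)^{1/p}$. Both parts are geometric, and each is at most $2t^{1/p}\varepsilon^{1-1/p}$. By (3.1) and the choice of $t$, condition (2.2) holds. Lemma 2.3 assigns to the gaps disjoint sets of masses whose sums are their lengths.

*Step 2: the measure.* In each gap, lay open intervals consecutively from the left, with the assigned masses as their lengths. We call these intervals *tiles*. They fill the gap up to their endpoints, so the tiles belonging to $C_i$ cover $(0,\tau)$ up to a null set.

For each tile $(z,z+w_n)$ belonging to $C_i$, put the mass $w_n$ at $e_i/z$. Here $z>0$, since $0$ is an accumulation point of $C_i$. Put the unassigned masses at distinct points of the open ray spanned by $-\mathbf 1$. Their sum is $1-d\tau\ge\tau$. This defines $\mu\in\mathcal A_w(\mathbb R^d)$.

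Let $G_i(v)$ be the total length of the tiles belonging to $C_i$ whose left endpoint is at most $v$. This function is non-decreasing and right-continuous, and it vanishes for $v\le0$. Moreover
$$G_i(v)\ge\min\{v^+,\tau\}. \tag{3.3}$$
Equality holds at every $v\in[0,\tau)$ that is a limit from the right of points of $C_i$, since no tile contains such a point or starts at it.

For $H_u=\{y\colon\langle u,y\rangle\ge1\}$ we have
$$\mu(H_u)\ge\sum_{i=1}^dG_i(u_i),\quad\text{with equality if }\langle u,\mathbf 1\rangle\ge0. \tag{3.4}$$
Call $b$ *finite* if it has finitely many ones. For finite $b$, each $u_i(b)$ is a limit from the right of points of $C_i$. Therefore
$$\mu(H_{u(b)})=\beta(b)\quad\text{if $b$ is finite and }\beta(b)<\tau. \tag{3.5}$$
Finally, the vectors $e_1,\dots,e_d,-\mathbf 1$ sum to zero. A closed halfspace containing the origin thus contains one of the $d+1$ rays they span, and has mass at least $\tau$. Every other closed halfspace is of the form $H_u$.

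*Step 3: the depth on the diagonal.* Let $\alpha\in(0,\tau)$ and $x=\alpha^{-1}\mathbf 1$. We have $x\in H_u$ exactly when $\sum u_i\ge\alpha$. In that case (3.3) and (3.4) give $\mu(H_u)\ge\alpha$. Hence $D(x;\mu)\ge\alpha$.

Suppose now that $\alpha=\beta(b)$, where $b$ has infinitely many zeros. For $j$ with $b_j=0$, let $b'=(b_1,\dots,b_{j-1},1,0,0,\dots)$. Since $\lambda\le1/2$,
$$\alpha\le\beta(b')\le\alpha+t\lambda^j.$$
So $x\in H_{u(b')}$. Letting $j\to\infty$ in (3.5) gives $D(x;\mu)=\alpha$.

It follows that $V(\mu)$ contains all but countably many points of $K\cap(0,\tau)$, and so all but countably many points of $\lambda^{d+1}K$. The set $K$ is self-similar under two maps of ratio $\lambda$ satisfying the open set condition, and $2\lambda^{d/p}=1$. Hence $\Lambda^{d/p}(K)>0$ by [4, Chapter 9].

If $p=d$, then $\lambda=1/2$. Every $\alpha\in(0,\tau)$ then has an expansion with infinitely many zeros, which proves (3.2). $\square$

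**Lemma 3.3.** *For the measure constructed in Lemma 3.2 with $p=d$, the region $D_\alpha(\mu)$ is not a polytope for almost every $\alpha\in(0,\tau)$.*

*Proof.* Let $Q$ be the countable additive group generated by the endpoints of the tiles. For each $i$, the set $\sum_{l\ne i}C_l$ is null, because it is obtained by requiring all digits with $j\equiv i\pmod d$ to vanish. Hence almost every $\alpha\in(0,\tau)$ has both of the following properties:

(a) $\alpha\notin Q+\sum_{l\ne i}C_l$ for $i=1,\dots,d$;

(b) $\alpha=\beta(b)$ for a unique $b$, and for every $L$ this $b$ contains a one followed by $L$ zeros.

Fix such an $\alpha$, write $u^*=u(b)$, and define
$$U=\{u\in[0,\infty)^d\colon\mu(H_u)<\alpha\},\qquad h(y)=\max_{u\in\operatorname{cl}U}\langle u,y\rangle.$$
By (3.3) and (3.4), every $u\in U$ satisfies $\sum u_i<\alpha$. By (3.5), $U$ contains $u(b')$ for every finite $b'$ with $\beta(b')<\alpha$. So $h(\mathbf 1)=\alpha$, and $h$ is positive on the open orthant $O=(0,\infty)^d$.

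We first show that
$$D_\alpha(\mu)\cap O=\{y\in O\colon h(y)\le1\}. \tag{3.6}$$
If $h(y)>1$, then $y\in H_u$ for some $u\in U$, so $D(y;\mu)<\alpha$. Conversely, let $y\in O$ lie in a halfspace of mass less than $\alpha$. That halfspace misses the origin, so it is some $H_u$. The coordinatewise positive part $u^+$ belongs to $U$ by (3.4), and $\langle u^+,y\rangle\ge1$. By right-continuity of the $G_i$, a slightly larger multiple of $u^+$ is still in $U$. Thus $h(y)>1$.

Next, $u^*$ is the only maximizer of $\langle\cdot,\mathbf 1\rangle$ on $\operatorname{cl}U$. Indeed, let $u$ be a maximizer, and take $u^{(k)}\in U$ converging to $u$. Then
$$0\le\sum_i\bigl(G_i(u_i^{(k)})-u_i^{(k)}\bigr)<\alpha-\sum_iu_i^{(k)}\longrightarrow0.$$
Inside a tile, $G_i(v)-v$ is the distance from $v$ to the right end of the tile. So no $u_i$ lies in a tile belonging to $C_i$, and therefore $u_i\in C_i\cup Q$ for all $i$. Since $\sum u_i=\alpha$ and $0\in C_l$ for all $l$, property (a) excludes $u_i\in Q$. Property (b) then gives $u=u^*$. It follows that the support function $h$ is differentiable at $\mathbf 1$, with gradient $u^*$ [15, Corollary 1.7.3].

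Suppose that $D_\alpha(\mu)$ is a polytope. It contains the origin, and by (3.6) its gauge on $O$ is $h$. Thus $h$ is a maximum of finitely many linear functions on $O$. Being differentiable at $\mathbf 1$, it equals $\langle u^*,\cdot\rangle$ near $\mathbf 1$. Evaluating at $\mathbf 1+\eta e_i$ for a small fixed $\eta>0$, we obtain
$$\eta\,(u_i-u_i^*)\le\alpha-\sum_lu_l\quad\text{for all }u\in U\text{ and all }i. \tag{3.7}$$

Take $j$ with $b_j=1$ and $b_{j+1}=\dots=b_{j+L}=0$. Let $b'$ consist of $b_1,\dots,b_{j-1}$, then a zero, then $L$ ones, and then only zeros. We have
$$0<\alpha-\beta(b')\le2t\,2^{-j-L},$$
so $u(b')\in U$. Choose $i\equiv j+1\pmod d$. As $d\ge2$, the $j$-th digit does not contribute to coordinate $i$, and
$$u_i(b')-u_i^*\ge t\,(2^{-j-1}-2^{-j-L}).$$
Now (3.7) yields $\eta(2^{L-1}-1)\le2$, which is false for large $L$. $\square$

*Proof of Theorem 3.1.* Lemma 2.1 with $s=1$ shows that (i) implies (ii). Condition (ii) clearly implies (iii), and it implies (iv) and (v) by Lemma 2.2(i). None of this uses regularity or $d\ge2$.

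Suppose that (i) fails. Then $T_n\ge c_1n^{1-d}$ for all $n$, with some $c_1>0$. Regularity gives $T_n\ge c_2nw_n$ with $c_2>0$. Consequently
$$T_n^d\ge c_1n^{1-d}(c_2nw_n)^{d-1}=c_1c_2^{d-1}w_n^{d-1},$$
which is (3.1) with $p=d$. The measure from Lemma 3.2 has $(0,\tau)\subset V(\mu)$. It violates (ii) and (iii), it violates (iv) by Lemma 3.3, and it violates (v) by Lemma 2.2(ii). $\square$

### Hausdorff dimension and examples

The same estimates determine how large $V(\mu)$ can be on the null side of the threshold.

**Corollary 3.4.** *Let $d\ge2$ and $w_n\asymp n^{-p}$ with $p>1$. Then*
$$\max_{\mu\in\mathcal A_w(\mathbb R^d)}\dim_{\mathrm H}V(\mu)=\min\{1,d/p\}.$$
*If $p\ge d$, then $\Lambda^{d/p}(V(\mu))$ is finite for every $\mu\in\mathcal A_w(\mathbb R^d)$ and positive for some.*

*Proof.* We have $T_n\asymp n^{1-p}$. For $p\le d$, apply Theorem 3.1. For $p\ge d$, the right-hand side of (2.1) is finite at $s=d/p$, and (3.1) holds. $\square$

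The positive part of Theorem 3.1 covers the usual models for count data, such as multivariate Poisson and negative binomial distributions.

**Corollary 3.5.** *Let $\mu$ be a probability measure on $\mathbb Z^d$ with a finite moment of order $d(d-1)$. For almost every $\alpha>0$, the region $D_\alpha(\mu)$ is a polytope and $\alpha$ is exact.*

*Proof.* If the support is finite, so is $V(\mu)$, and the proof of Lemma 2.2(i) applies. Otherwise, let $n=O(R^d)$ be the number of lattice points of norm at most $R$. The $n$ largest atoms carry at least as much mass as these points, so
$$T_n\le\mu(\{y\colon\|y\|>R\})=o(R^{-d(d-1)}).$$
Hence condition (i) of Theorem 3.1 holds. $\square$

**Example 3.6.** The depth of a purely atomic measure can attain *every* value between zero and its maximum. Carry out the construction of Lemma 3.2 with $p=d$ and $t=1$. Use each gap as a single tile, and put one further atom, of mass $\tau$, at $-\mathbf 1$. Step 3 applies unchanged. Also $D(0;\mu)\ge\tau$ and $D(-2\cdot\mathbf 1;\mu)=0$.

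No point has depth above $\tau$. To see this, write $x$ as a non-negative combination of $e_1,\dots,e_d,-\mathbf 1$. Let $f$ be the linear functional that equals $d$ at a vector with the largest coefficient and $-1$ at the other $d$ vectors. Then $x\in\{f\ge0\}$, and this halfspace has mass $\tau$. After normalization we obtain a purely atomic probability measure with $V(\mu)=[0,1/(d+1)]$.

**Example 3.7.** For $d\ge3$, regularity cannot be omitted from the equivalence in Theorem 3.1. Let $M_1=4$ and $M_{j+1}=M_j^4$. Let $w$ consist of consecutive blocks, the $j$-th having $M_j$ masses equal to $cM_j^{-3/2}$, where $c$ normalizes the sum.

If $n$ lies between the middle of block $j$ and the middle of block $j+1$, then $n\ge M_j/2$ and $T_n\ge cM_j^{-2}/2$. Thus $\inf n^2T_n>0$, and (i) fails. On the other hand, every subsum of $w$ is within $2cM_j^{-2}$ of one of $O(M_j^{3/2})$ multiples of $cM_j^{-3/2}$. The closure of the set of subsums therefore has measure $O(M_j^{-1/2})$ for every $j$, and (ii) holds.

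### Atomic measures with Lipschitz depth

In Lemma 3.2 the depth varies continuously along one ray. In the plane, it can do so throughout a large central region.

**Theorem 3.8.** *For every $\alpha_0\in(0,1/3)$ there are probability measures $\mu_{\rm at}$ and $\mu_{\rm ac}$ on $\mathbb R^2$, the first purely atomic and the second absolutely continuous, such that*
$$D_\alpha(\mu_{\rm at})=D_\alpha(\mu_{\rm ac})\quad\text{for all }\alpha\ge\alpha_0.$$
*The region $D_{\alpha_0}(\mu_{\rm at})$ is non-empty and lies in the interior of a closed disc $B$ on which the two depths coincide. On $B$ the common depth is Lipschitz and has non-zero gradient almost everywhere.*

We first find a density on the unit circle whose minimizing chords end in a null set. We then rearrange the mass away from that set.

Identify $\mathbb R^2$ with $\mathbb C$, and the unit circle with $\mathbb T=\mathbb R/2\pi\mathbb Z$. Choose $r<1$ so that $\gamma=2\arccos r<\pi\alpha_0$, and let $B=\{x\colon|x|\le r\}$. For $x\in B$, the chord from $e^{i\theta}$ through $x$ ends at $e^{i\sigma}$, where
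$$\sigma=\sigma(x,\theta)=\theta+\pi+2\arg(1-xe^{-i\theta})\in[\theta+\gamma,\theta+2\pi-\gamma].$$
This function is smooth, and
$$\partial_\theta\sigma=\frac{1-|x|^2}{|e^{i\theta}-x|^2}\ge\kappa:=\frac{1-r}{1+r},\qquad|\nabla_x\sigma|=\frac2{|e^{i\theta}-x|}. \tag{3.8}$$
The closed halfplanes with $x$ on their boundary meet the circle exactly in the arcs $[\theta,\sigma(x,\theta)]$.

Let $\mathcal P$ be the set of continuous probability densities $\rho$ on $\mathbb T$ with $1/(3\pi)<\rho<1/\pi$. With the uniform metric it is an open subset of a complete metric space, and hence a Baire space. The measure $\nu_\rho$ with density $\rho$ satisfies, for $x\in B$,
$$D(x;\nu_\rho)=\min_\theta\Phi_\rho(x,\theta),\qquad\Phi_\rho(x,\theta)=\int_\theta^{\sigma(x,\theta)}\rho.$$
Let $S(\rho)\subset B\times\mathbb T$ be the set of pairs $(x,\theta)$ attaining this minimum. Let $Z(\rho)\subset\mathbb T$ be the set of the corresponding ends $\theta$ and $\sigma(x,\theta)$. Both sets are non-empty and compact.

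**Lemma 3.9.** *The set $Z(\rho)$ is null for a residual set of $\rho\in\mathcal P$.*

*Proof.* By compactness,
$$\Phi_{\rho_k}\to\Phi_\rho\text{ uniformly}\ \Longrightarrow\ \text{every neighbourhood of }S(\rho)\text{ contains }S(\rho_k)\text{ for large }k. \tag{3.9}$$
Fix a closed arc $I=[\theta_0,\theta_0+\ell]$ with $0<\ell<\gamma$, and fix $\varepsilon>0$. Consider the set of $\rho\in\mathcal P$ for which $Z(\rho)\cap I$ has measure less than $\varepsilon$. It is open, by (3.9) and outer regularity. We show that it is dense.

Given $\rho\in\mathcal P$ and a small $\eta>0$, put $\rho_k=\rho+\eta\psi_k\in\mathcal P$, where
$$\psi_k(z)=\sin\frac{2\pi k(z-\theta_0)}{\ell}\ \text{ on }I,\qquad\psi_k=0\ \text{ off }I.$$
Then $\Phi_{\rho_k}\to\Phi_\rho$ uniformly. The continuous function $\partial_\theta\Phi_\rho$ vanishes on $S(\rho)$, so (3.9) gives
$$\delta_k:=\max_{S(\rho_k)}|\partial_\theta\Phi_\rho|\longrightarrow0.$$
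At $(x,\theta)\in S(\rho_k)$, the first-order condition reads
$$\partial_\theta\Phi_\rho(x,\theta)+\eta\psi_k(\sigma)\,\partial_\theta\sigma-\eta\psi_k(\theta)=0.$$
At most one of $\theta$ and $\sigma$ lies in $I$. By (3.8), every $z\in Z(\rho_k)\cap I$ therefore satisfies $|\psi_k(z)|\le\delta_k/(\eta\kappa)$. The measure of the set of such $z$ in $I$ tends to zero. Since $\eta$ was arbitrarily small, density follows.

It remains to cover $\mathbb T$ by finitely many arcs $I$ and to intersect over $\varepsilon=1,1/2,1/3,\dots$ $\square$

*Proof of Theorem 3.8.* Fix $\rho\in\mathcal P$ with $Z=Z(\rho)$ null, and write $\nu=\nu_\rho$ and $\Phi=\Phi_\rho$. For $z\in\mathbb T$ put
$$m(z)=\min_{x\in B}\Bigl(\min\bigl\{\Phi(x,z),\,\Phi(x,\sigma(x,z))\bigr\}-D(x;\nu)\Bigr).$$
This is the least excess of mass over depth among the arcs that end at $z$ and are cut off by a chord through a point of $B$. The function $m$ is continuous and non-negative, and it vanishes exactly on $Z$. We can therefore partition $\mathbb T\setminus Z$ into countably many half-open arcs $J$ such that
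$$\nu(J)\le\tfrac12m(z)\quad\text{for all }z\in J.$$
For each $J$, choose a disc $B_J$ centred at the midpoint of $J$, so small that every line meeting both $B$ and $B_J$ crosses the circle in $J$. This is possible by compactness, since lines meeting $B$ cross the circle transversally.

Let $\pi_J$ be any probability measure on $B_J$, and define $\mu=\sum_J\nu(J)\pi_J$. This is a probability measure, because $\nu(Z)=0$.

Take $x\in B$ and a closed halfplane $H$ with $x$ on its boundary. Let $a,b$ be the ends of its arc. If $J$ contains neither end, then $J$ and $B_J$ lie on the same side of the boundary line, so $J$ contributes equally to $\mu(H)$ and $\nu(H)$. If $J$ contains an end $z$, the two contributions differ by at most $\nu(J)\le m(z)/2$. Hence
$$|\mu(H)-\nu(H)|\le\tfrac12\bigl(m(a)+m(b)\bigr)\le\nu(H)-D(x;\nu).$$
Thus $\mu(H)\ge D(x;\nu)$, with equality whenever $\nu(H)=D(x;\nu)$. We conclude that $D(\cdot;\mu)=D(\cdot;\nu)$ on $B$.

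Let $\mu_{\rm at}$ be obtained by taking for $\pi_J$ the Dirac measure at the centre of $B_J$, and $\mu_{\rm ac}$ by taking the uniform distribution on $B_J$. Their common depth exceeds $1/3$ at the origin and is at most $\gamma/\pi<\alpha_0$ on the boundary of $B$. By convexity, their central regions at levels $\alpha\ge\alpha_0$ lie in the interior of $B$, and so they coincide.

Finally, on $B$ the depth is the minimum of the $C^1$ functions $\Phi(\cdot,\theta)$. By (3.8), their gradients $\rho(\sigma)\nabla_x\sigma$ have norms between two positive constants. The depth is therefore Lipschitz on $B$, and differentiable almost everywhere by Rademacher's theorem. At an interior point of differentiability, its gradient equals that of any $\Phi(\cdot,\theta)$ attaining the minimum there, and so it is non-zero. $\square$

The two depths cannot agree on the whole plane. The depth is discontinuous at every atom [8, Theorem 3(ii)], whereas that of an absolutely continuous measure is continuous [10]. Note also that $V(\mu_{\rm at})$ contains an interval, so the masses of $\mu_{\rm at}$ satisfy $\inf nT_n>0$ by Lemma 2.1.

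### Conclusions

If $\liminf n^{d-1}T_n=0$, an atomic measure behaves at almost every level like one with finitely many atoms: its central region is a polytope, and a large sample recovers it exactly. For regular mass sequences and $d\ge2$, this condition is sharp. When it fails, an atomic measure can have an interval of depth values. In the plane, some atomic measures even share all their central regions above a small level with an absolutely continuous measure.

We do not know whether regularity can be dropped from Theorem 3.1 for $d=2$, or whether Theorem 3.8 holds for $d\ge3$. Our examples also use carefully chosen positions of the atoms. It would be interesting to know the threshold, if there is one, when the positions are sampled independently from a density.
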